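# Undecidability of Consensus in Continuous-Time Weighted-Median Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time weighted-median opinion dynamics, all trajectories converge and all equilibria are stable. Consensus from every initial state has an exact graph-theoretic characterization, whereas for disagreement from almost every initial state only a sufficient condition is known. We prove that this gap cannot be closed: no algorithm decides whether a given network produces disagreement almost surely. We also construct one fixed network on which it is undecidable whether a given rational initial state leads to consensus. On this network, the probability of consensus from independent uniform opinions is a noncomputable real number. The results concern exact asymptotic consensus on directed networks. They hold when every individual gives equal weight to one or three individuals, and they persist under small changes of the weights. The proofs show that opinion differences, while decaying exponentially, can run an arbitrary program on a logarithmic time scale.

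**Keywords:** Social Networks; Opinion Dynamics; Weighted Median; Consensus; Undecidability.

## 1 Introduction

### 1.1 Background and Motivations

A basic aim of opinion dynamics is to tell from the influence network whether a group will agree. The weighted-median mechanism [2] makes this question richer than it is for averaging, because the outcome on a given network may depend on the initial opinions. The natural quantity to study is then the probability of consensus from random opinions.

Han, Hendrickx, Chen and Mei [1] introduced the continuous-time weighted-median (CTWM) model and examined the two extreme cases. Consensus always occurs if and only if the whole group is the only maximal cohesive set. Disagreement occurs almost surely if the decisive graph has no globally reachable node. The second condition is only sufficient, which leaves two questions. Exactly which networks disagree almost surely? On the other networks, what is the probability of consensus?

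The model is Lipschitz, monotone and non-expanding, and its equilibria have a finite combinatorial description. Nevertheless, we show that neither question has an algorithmic answer.

### 1.2 Literature Review

The closest result concerns the discrete-time asynchronous weighted-median model. Mei et al. [3] reduce almost-sure disagreement to finitely many initial states and prove that deciding it is NP-hard. In that model the question is therefore decidable. Later work treats prejudice [4], higher-order interactions [5], and mixtures of averaging and median individuals with inertia [6]. The exact criterion in [6], like that in [1], concerns consensus from all initial states.

Among related finite problems, convergence of synchronous binary majority dynamics is PSPACE-complete [7], and consensus under arbitrary switching among finitely many stochastic matrices is decidable but NP-hard [8]. Undecidability is known for systems with more programming freedom. These include saturated linear systems with signed coefficients [9] and influence systems with state-dependent graphs [10]. The latter become asymptotically periodic almost surely under a random perturbation. Noncomputable basins of attraction occur in specially designed smooth systems [11]. In the CTWM model, by contrast, the graph is fixed, all influences are attractive, and there are no gains or time constants to tune.

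Several of our devices have precedents. An opposite reference pair and an irreversible alarm appear in [7]. Storing counters in geometrically scaled durations comes from the theory of hybrid automata [12]; see [13] for robust undecidability in that theory. Using order to show that an exceptional set is null is classical for monotone systems [14].

### 1.3 Contribution

Firstly, we prove that almost-sure disagreement is undecidable, and not even semi-decidable (Theorem 6 and Corollary 7). This holds for directed networks with equal weights, out-degrees one or three, and a globally reachable stubborn individual. The reduction controls almost every initial state, rather than one prepared trajectory.

Secondly, we construct a single directed network with equal weights and out-degrees one or three whose consensus probability is noncomputable (Theorem 8). On it, no algorithm can distinguish a box of initial states that all reach consensus from a box of initial states that all reach disagreement.

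Thirdly, we develop a calculus of logic gates and timers for median networks. It includes a robust negation, obtained by measuring opinions relative to an individual who is allowed to move.

### 1.4 Organization

Section 2 fixes the model and notation. Section 3 builds the gates and proves the main results. Section 4 discusses their scope, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Basic Definitions and Model Setup

For a row-stochastic $n\times n$ matrix $W$, the CTWM dynamics is

$$\dot x=\operatorname{Med}(x;W)-x,\tag{1}$$

where $\operatorname{Med}_i(x;W)$ is the weighted median of $x$ under the $i$-th row of $W$. We need only the following case, in which the weighted median is unique.

**Definition 1 (Ternary network).** A network is *ternary* if each node has either one out-neighbour, of weight $1$, or three distinct out-neighbours, each of weight $1/3$. Self-loops are allowed.

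Thus $\operatorname{Med}_i(x;W)$ is either one coordinate or the ordinary median $\operatorname{med}$ of three coordinates. Every link of a ternary network is decisive in the sense of [1].

**Definition 2 (Consensus probability).** Let $X_{\rm con}(W)$ be the set of initial states from which (1) converges to a multiple of $\mathbf 1$. Let $\pi(W)$ be the volume of $X_{\rm con}(W)\cap[0,1]^n$. The network *disagrees almost surely* if $X_{\rm con}(W)$ is Lebesgue null.

The dynamics commutes with $x\mapsto ax+b\mathbf 1$, so almost-sure disagreement is equivalent to $\pi(W)=0$.

A nonempty set is *cohesive* if each of its members gives it weight at least $1/2$. We use three facts from [1].

- **(F1)** $\operatorname{Med}(\cdot;W)$ is $1$-Lipschitz in the maximum norm.
- **(F2)** Every solution converges to an equilibrium. At a disagreement equilibrium, the nodes with the largest opinion form a cohesive set, and so do the remaining nodes.
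- **(F3)** Along a solution, the minimum over a cohesive set never decreases and the maximum never increases.

A *two-counter machine* is a finite program that increments, decrements and zero-tests two nonnegative integers. Input $k$ means initial counters $(k,0)$. By Minsky's theorem [15], it is undecidable whether a given machine halts on input $1$, and there is one machine whose set of halting inputs $k\ge1$ is undecidable. A real number is *computable* if an algorithm approximates it to any requested accuracy. All boxes below have nonempty interior.

**Lemma 1 (Disagreement is observable).** Given a ternary $W$, one can enumerate open rational boxes whose union is the complement of $X_{\rm con}(W)$. Hence the volume of the disagreeing states in any finite union of rational boxes is the limit of a computable nondecreasing sequence of rationals.

*Proof:* By (F2) and (F3), a solution ends in disagreement if and only if, at some integer time, one cohesive set lies strictly above another. By (F1), the flow can be approximated on boxes with explicit error bounds. Enumerate the boxes on which such a strict inequality is certified. ∎

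## 3 Computational Behavior of the Continuous-Time Weighted-Median Opinion Dynamics

Choose a reference node $o$ and put $y_i=e^t(x_i-x_o)$. Then $y_o\equiv0$, and $y$ solves the autonomous system $\dot y_i=\operatorname{Med}_i(y)-\operatorname{Med}_o(y)$. Equivalently,

$$y_i(t)=y_i(0)-\xi(t)+\int_0^t\operatorname{Med}_i(y(s))\,ds,\qquad \xi(t)=\int_0^t\operatorname{Med}_o(y(s))\,ds.\tag{2}$$

Consensus means $e^{-t}y(t)\to0$. In our networks $\xi$ is bounded, so each node is an integrator up to a bounded error. Polynomially growing signals will carry a computation, and disagreement will appear as growth of order $e^t$.

We identify a node with its coordinate in $y$. The expression $\int\operatorname{med}(u,v,w)$ denotes a new node with out-neighbours $u,v,w$, and $\int u$ denotes a new node with sole out-neighbour $u$. Writing $\int^b$ appends $b-1$ further nodes in a chain and denotes the last one.

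### 3.1 Lemmas on Gates and Pulses

Give two nodes $P_0,Q_0$ the same out-neighbours as $o$. By (2), their values are constants $p,q$. Fix $m=70$, and set $P_i=\int P_{i-1}$ and $Q_i=\int Q_{i-1}$ for $1\le i\le m$. A solution is *regular with bound $K$* if

$$p,-q\in[1/K,K],\qquad \|y(0)\|_\infty\le K,\qquad \sup_t|\xi(t)|\le K.$$

We use logarithmic time $\tau=\log t$. A signal $u$ is *high* at $\tau$ if $u(e^\tau)\ge p$, and *low* if $u(e^\tau)\le q$. Time intervals refer to $\tau$ unless they are written in terms of $t$.

The amplifier and the Boolean gates are

$$\mathsf Au=\int^m\operatorname{med}(P_0,Q_0,u),$$

$$u\wedge v=\int\operatorname{med}(\mathsf Au,\mathsf Av,Q_m),\qquad u\vee v=\int\operatorname{med}(\mathsf Au,\mathsf Av,P_m).$$

For $\lambda=b/a$ with integers $1\le a<b\le25$, the extension, trimming and delay gates are

$$\mathsf E_\lambda u=\int\operatorname{med}(P_{b-1},Q_{a-1},\mathsf Au),\quad \mathsf T_\lambda u=\int\operatorname{med}(P_{a-1},Q_{b-1},\mathsf Au),\quad \mathsf D_\lambda=\mathsf T_\lambda\mathsf E_\lambda.$$

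For $b\in\{1,8,64\}$, the timer is $\Gamma_b(f,g;u)=\int\operatorname{med}(R^+,R^-,\mathsf Au)$, where

$$R^+=\int^b\operatorname{med}(o,P_0,\mathsf Af),\qquad R^-=\int^b\operatorname{med}(o,Q_0,\mathsf Ag).$$

Roughly, the size of $R^+$ records when $f$ was last high, and the size of $R^-$ records when $g$ was last low.

**Lemma 2 (Gates).** Given $K$ and a bound on the depth of Boolean formulas, every sufficiently large integer $C$ has the following properties. They hold for all regular solutions with bound $K$ and arbitrary piecewise continuous inputs.

1. Let $z$ be the output of a formula built from one or more gates $\wedge,\vee$, and let $\tau\ge C$. If the inputs that are high on $[\tau-C,\tau]$ force the formula to be true, then $z(e^\tau)>p$. If those that are low there force it to be false, then $z(e^\tau)<q$.

2. Let $\alpha\ge C$. If $u$ is high on $[\alpha,\beta]$ and $\beta\ge\alpha+C$, then $\mathsf E_\lambda u$ is high on $[\alpha+C,\lambda\beta-C]$. If $u$ is low on $[\alpha,\beta]$, then $\mathsf E_\lambda u$ is low on $[\lambda\alpha+C,\beta]$. The same holds for $\mathsf T_\lambda$ with high and low exchanged.

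3. Let $C\le\alpha\le\beta-C$, $\beta\le\tau$ and $\alpha',\beta'\in[0,\tau]$, with
$$(\alpha-\alpha')+b(\beta-\beta')\ge C.\tag{3}$$
Suppose $f$ is high on $[\alpha-C,\alpha]$, $g$ is high on $(\alpha',\min\{\tau,\beta'+C\}]$, and $u$ is high on $[\beta-C,\beta]\cup(\beta',\tau]$. Then $\Gamma_b(f,g;u)>p$ at $\tau$. If these hypotheses hold with low in place of high and with $f,g$ exchanged, then $\Gamma_b(f,g;u)<q$ at $\tau$.

The proof is in Appendix A. Put $L=10^4C$, $\langle\alpha,\beta\rangle=[\alpha-L,\beta+L]$ and $\langle\alpha\rangle=\langle\alpha,\alpha\rangle$. None of our networks will depend on $K$, $C$ or $L$.

**Lemma 3 (Delays).** Let $\lambda\in\{16/15,2,4\}$ and $2L\le\alpha\le\beta$. If $u$ is high on $\langle\alpha,\beta\rangle$, then $\mathsf D_\lambda u$ is high on $\langle\lambda\alpha,\lambda\beta\rangle$. The same holds for low, provided $\beta\ge\lambda\alpha$.

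*Proof:* In either case, two applications of Lemma 2(2) give an interval containing $[\lambda(\alpha-L)+(\lambda+1)C,\ \lambda(\beta+L)-C]$. Now use $(\lambda-1)L\ge(\lambda+1)C$. ∎

The *oscillator* is the closed loop $U=\mathsf D_4\mathsf D_4U$. To find states from which it oscillates, take $20L\le\alpha\le\beta\le3\alpha$ and the disjoint intervals

$$J_\nu^+=\langle16^\nu\alpha,16^\nu\beta\rangle,\qquad J_\nu^-=\langle16^\nu(\beta+3L),16^{\nu+1}(\alpha-3L)\rangle,\qquad \nu\ge0.$$

Until $t_0=\exp(16^4\alpha)$, feed the first amplifier of the loop with an external signal in place of $U$. This signal equals $\pm K$ on $J_\nu^\pm$, is linear in $\tau$ between these intervals, and is constant before them. At $t_0$, close the loop. We call this a *launch* with parameters $(\alpha,\beta)$. For a regular launched solution, Lemma 3 and induction give

$$U\text{ is high on }J_\nu^+\text{ and low on }J_\nu^-\quad\text{for all }\nu\ge1.\tag{4}$$

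A launch is only a way of describing initial states. From $t_0$ on, the solution obeys the unforced dynamics, and the map $y(0)\mapsto y(t_0)$ is a homeomorphism.

The next lemma, proved in Appendix B, handles arbitrary initial states. Any late activity of the oscillator, however faint, becomes a wide pulse when the initial state is raised slightly.

**Lemma 4 (Widening).** Suppose $\xi\equiv0$. Let $y,y'$ be unforced solutions with $y_i'(0)=y_i(0)+\delta$ for all $i\ne o$, where $\delta>0$ and $p>0>q+\delta$. For every $R>0$ and all sufficiently large $\tau$, if $U$ is not low at $\tau$ in $y$, then $U$ is high on $[\tau-R,\tau+R]$ in $y'$.

The last ingredient runs a program afresh after each pair of input pulses, with geometrically shrinking steps. If the program runs forever, consecutive pulses of the simulation eventually overlap, and the circuit reports the overlap. If the program halts and the input pulses are narrow enough, no overlap occurs.

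Say that pairs of positive times $(e_0^\nu,e_1^\nu)$ *encode* $k\ge1$ if, for all $\nu$,

$$15\le\frac{e_1^{\nu+1}}{e_1^\nu}\le17,\qquad \frac13\,8^{-k}\le1-\frac{e_0^\nu}{e_1^\nu}\le\frac23\,8^{-k}.$$

**Proposition 5 (Halting test).** From a two-counter machine $\mathcal M$ one can construct a circuit of the above gates, with inputs $S_0,S_1$ and output $H$, that has the following properties. Consider a regular solution and times encoding $k$.

1. Suppose $\mathcal M$ does not halt on $k$. If, for all $\nu\ge\nu_0$, we have $e_1^\nu-e_0^\nu>2L$ and each $S_i$ is high on $\langle e_i^\nu\rangle$, then $H$ is high on $[5e_1^{\nu_0},\infty)$.
2. Suppose $\mathcal M$ halts on $k$. There is $\epsilon>0$, depending only on $\mathcal M$ and $k$, such that $H$ is eventually low whenever each $S_i$ is eventually low outside $\bigcup_\nu[e_i^\nu-\epsilon e_1^\nu,\ e_i^\nu+\epsilon e_1^\nu]$.

The proof is in Appendix C.

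Finally, a *latch* with inputs $(u_1,u_2)$ is the cohesive pair

$$z_1=\int\operatorname{med}(z_1,z_2,u_1),\qquad z_2=\int\operatorname{med}(z_1,z_2,u_2).$$

No other node listens to a latch. In our networks, every directed cycle outside the latches passes through $o$ or through the first node of an amplifier, whose integrand is bounded. Thus, when $\xi$ is bounded, all other nodes grow at most polynomially, and the latches alone determine whether consensus occurs.

### 3.2 Main results

**Theorem 6 (Almost-sure disagreement).** From a two-counter machine $\mathcal M$ one can construct a ternary network $W$, with a globally reachable node $o$ satisfying $w_{oo}=1$, such that:

1. if $\mathcal M$ halts on input $1$, then $X_{\rm con}(W)$ contains a nonempty open set;
2. otherwise, $X_{\rm con}(W)$ is Lebesgue null.

*Proof of Theorem 6:* Let $o$ listen only to itself, so that $\xi\equiv0$. Take the oscillator $U$ and the circuit of Proposition 5 with $S_0=U$ and $S_1=\mathsf D_{16/15}U$. Add three latches, with inputs

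$$(P_0,Q_0),\qquad(\mathsf E_{16}U,Q_0),\qquad(P_0,H).$$

Every node has a path to $o$. Let $\mathcal K\subseteq\mathbb R^{n-1}$ be the consensus set in the coordinates $(y_i(0))_{i\ne o}$. It is closed by Lemma 1, and it is symmetric under $y\mapsto-y$. It suffices to prove the two assertions for $\mathcal K$.

*Step 1: if $\mathcal K$ is not null, it has an interior point.* The map $\operatorname{Med}$ preserves order, so the flow of $\dot y=\operatorname{Med}(y)$ does too. Moreover, the coordinate differences of two ordered solutions never decrease. If $\mathcal K$ is not null, Fubini's theorem gives two of its points that differ by $\delta\mathbf 1$ with $\delta>0$. By comparison, the whole box between them lies in $\mathcal K$.

*Step 2: from an interior point of $\mathcal K$, the two inputs of a latch cannot both eventually stay above a positive constant, or both below a negative constant.* Suppose $u_1,u_2\ge c>0$ for $t\ge t_1$, and let $\mu=\max\{z_1,z_2\}$. Both derivatives $\dot z_i$ lie between $z_1$ and $z_2$. So if $z_1,z_2$ ever have the same strict sign, they grow at rate $e^t$ and consensus fails. This excludes $\mu(t_1)<0$. It also excludes $\mu(t_1)>0$, because then $\dot z_i\ge\min\{c,\mu\}$ eventually makes both coordinates positive. Hence $\mu(t_1)=0$.

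The same argument applies after raising the initial state by a small $\delta\mathbf 1$. But this increases $\mu(t_1)$ by at least $\delta$, a contradiction. The negative case is symmetric.

*Step 3: the non-halting case.* Suppose $\mathcal K$ is not null, and choose an interior point with $pq\ne0$. Step 2, applied to the first latch, gives $pq<0$. By symmetry we may assume $p>0>q$. Step 2 for the second latch and Lemma 2(2) show that $U$ is not low at some arbitrarily large times.

Raise the initial state by a small $\delta\mathbf 1$, keeping it interior and keeping $q+\delta<0$. The new solution is regular for some $K$; let $L$ be its constant. By Lemma 4, in the new solution $U$ is high on $\langle\sigma\rangle$ for some $\sigma\ge2L$. Put

$$e_0^\nu=16^\nu\sigma,\qquad e_1^\nu=\tfrac{16}{15}e_0^\nu.\tag{5}$$

These times encode $1$, and by Lemma 3 each $S_i$ is high on $\langle e_i^\nu\rangle$. Proposition 5(1) makes $H$ eventually high. The third latch then contradicts Step 2.

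*Step 4: the halting case.* Leave the latches aside and fix a box of regular initial states with bound $2$. Launch with $\alpha=\beta=\sigma$, where $\sigma\ge\max\{20L,3L/\epsilon\}$ and $\epsilon$ comes from Proposition 5(2). By (4) and Lemma 3, that proposition applies to the times (5), so $H$ is eventually low. By (4) and Lemma 2(2), $\mathsf E_{16}U$ is eventually high.

We obtain an open set of non-latch states at $t_0$ from which every latch has $u_1>0>u_2$ after some $t_1\ge t_0$. If $z_1(t_1)>0>z_2(t_1)$, then $0\le\dot z_1\le u_1$ and $u_2\le\dot z_2\le0$ thereafter, so the latch grows at most polynomially. Solving its equation backwards gives a nonempty open set of such latch states at $t_0$. By Fubini's theorem $\mathcal K$ is not null, and Step 1 finishes the proof. ∎

**Corollary 7 (No effective criterion).**

1. The set of ternary networks that disagree almost surely is not recursively enumerable, and hence is undecidable.
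2. No computable function $g:\mathbb N\to\mathbb Q_{>0}$ satisfies $\pi(W)\ge g(n)$ for all $n$ and all $n$-node ternary networks with $\pi(W)>0$.

*Proof:* The non-halting machines are not recursively enumerable, which gives the first claim. If $g$ existed, we could certify $\pi(W)=0$ by using Lemma 1 until the certified volume of disagreement in $[0,1]^n$ exceeded $1-g(n)$. This contradicts the first claim. ∎

In particular, any effectively listed family of checkable sufficient conditions for almost-sure disagreement misses some network that disagrees almost surely.

In Theorem 6, the width of a pulse grows in proportion to its time, so the input precision does not improve from cycle to cycle. The next proof lets $o$ move. This creates a negation, which turns each switch of the oscillator into a pulse of bounded width. The relative precision then improves without limit along every trajectory from a whole box.

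**Theorem 8 (A noncomputable consensus probability).** There are a fixed ternary network $W_*$, an undecidable set $\mathcal U\subseteq\mathbb Z_+$, and a computable sequence of rational boxes $\mathcal B_k\subseteq[0,1]^n$ such that:

1. if $k\notin\mathcal U$, every state in $\mathcal B_k$ leads to consensus;
2. if $k\in\mathcal U$, every state in $\mathcal B_k$ leads to disagreement.

Consequently, consensus from a given rational state is undecidable on $W_*$, and $\pi(W_*)$ is noncomputable.

*Proof of Theorem 8:* Fix a machine whose set $\mathcal U$ of halting inputs is undecidable, and take the oscillator $U$. Add nodes $N_+,N,N_-$ that listen only to $o$. Give $o,P_0,Q_0$ and a further node $Q_*$ the same three out-neighbours $N_+,N_-,\mathsf AU$. Then $Q_*$ has a constant value $q_*$. Define

$$\Lambda u=\int\operatorname{med}(P_0,Q_*,\mathsf Au),\qquad S^\uparrow=U\wedge\Lambda\mathsf T_2N,\qquad S^\downarrow=N\wedge\Lambda\mathsf T_2U.$$

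Attach the circuit of Proposition 5 with $S_0=\mathsf D_2S^\uparrow$ and $S_1=S^\downarrow$, and one latch with inputs $(H,Q_0)$. This is $W_*$.

*Step 1: negation.* Let $\mathcal B$ be the box of non-latch initial states with

$$p,-q\in[1,2],\qquad N_+(0),-N_-(0)\in[4,5],\qquad -q_*\in[e^{-4L},2e^{-4L}],$$

and all other coordinates in $[-1,1]$. We have

$$\dot\xi=\operatorname{med}\big(N_+(0)-\xi,\ N_-(0)-\xi,\ \mathsf AU\big).$$

Hence $\xi$ stays in $[N_-(0),N_+(0)]$, and the solution is regular with bound $5$, whatever the value of $L$.

If $\mathsf AU\ge10$ for three units of $t$, then $\xi\ge4-10e^{-3}>3$, so $N=N(0)-\xi$ is low. By (A.2) and symmetry, for large $C$ and $\tau\ge C$, the node $N$ is therefore low at $\tau$ if $U$ is high on $[\tau-C,\tau]$, and high at $\tau$ if $U$ is low there.

The gate $\Lambda$ postpones a fall by about $4L$. Let $\alpha\ge C$ and $\beta\ge\alpha+C$.

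- If $u$ is high on $[\alpha,\beta]$, then $\Lambda u$ is high on $[\alpha+C,\beta+4L-C]$. Indeed, there $\Lambda u\ge\kappa e^{\min\{\tau,\beta\}}-2e^{\tau-4L}-O(1)$.
- If $u$ is low on $[\alpha,\beta]$, then $\Lambda u$ is low on $[\alpha+4L+C,\beta]$. Indeed, there $\Lambda u\le O(e^\alpha)-e^{\tau-4L}$.

Here $\kappa>0$ and the implied constants do not depend on $C$ or $L$. We can thus fix $C$, then $L$, then $\mathcal B$.

*Step 2: the oscillator switches sharply.* Given $k$, launch from $\mathcal B$ with

$$\alpha=100\cdot8^kL,\qquad \beta=\frac{2\alpha}{1-8^{-k}/2}.$$

Let $u$ be the output of the first delay in the loop and $v=\mathsf E_4u$, so that $U=\mathsf T_4v$. Let $s=16^\nu$ with $\nu\ge2$. By Lemma 3, $u$ is high on $\langle s\alpha/4,s\beta/4\rangle$ and low on $\langle s(\beta+3L)/4,4s(\alpha-3L)\rangle$. Hence $v$ is high on $[s\alpha/4,s\beta]$ and low on $[s(\beta+3L),4s(\alpha-3L)]$.

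Between the last two intervals, $u$ has long been low, so $v=qt-\xi(t)+\text{const}$. Thus $v$ stays high until some $f_\nu\in[s\beta,s(\beta+3L)]$ and is low from $f_\nu+1$. Similarly, on $[s(\alpha-3L),s\alpha]$ the node $v$ has long been high, so $U=pt-\xi(t)+\text{const}$. Together with (4) and Lemma 2(2), this gives times $r_\nu\in[s(\alpha-3L),s\alpha]$ such that

$$U\text{ is high on }[r_\nu+1,f_\nu]\text{ and low on }[f_\nu+2C,r_{\nu+1}].$$

*Step 3: pulses of bounded width.* For $\nu\ge3$, Step 1 and Lemma 2 give the following intervals, with errors of at most $20C$ in the endpoints.

| Node | High on | Low on |
|---|---|---|
| $N$ | $[f_{\nu-1},r_\nu]$ | $[r_\nu,f_\nu]$ |
| $\mathsf T_2N$ | $[2f_{\nu-1},r_\nu]$ | $[r_\nu,2f_\nu]$ |
| $\mathsf T_2U$ | $[2r_\nu,f_\nu]$ | $[f_\nu,2r_{\nu+1}]$ |
| $S^\uparrow$ | $[r_\nu,r_\nu+4L]$ | $[r_\nu+4L,r_{\nu+1}]$ |
| $S^\downarrow$ | $[f_\nu,f_\nu+4L]$ | $[f_\nu+4L,f_{\nu+1}]$ |

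Put $e_0^\nu=2(r_\nu+2L)$ and $e_1^\nu=f_\nu+2L$. Then $|e_0^\nu/16^\nu-2\alpha|\le6L$ and $|e_1^\nu/16^\nu-\beta|\le4L$. So these times encode $k$, and $e_1^\nu-e_0^\nu>2L$. By the table and Lemma 3, each $S_i$ is high on $\langle e_i^\nu\rangle$ and is eventually low except within a bounded distance of the times $e_i^\nu$.

Since $5e_1^3<16^4\alpha$, Proposition 5 shows that $H$ is high for all $t\ge t_0$ if $k\notin\mathcal U$. It also shows that $H$ is eventually low if $k\in\mathcal U$.

*Step 4: the latch.* Choose $z_1(t_0),-z_2(t_0)\in[20,21]$. The integrand of $z_2$ is negative while $z_2<0$, and $\xi$ varies by at most $10$. So $z_2\le-10$ forever.

If $k\notin\mathcal U$, then likewise $z_1\ge10$ forever. The two integrands lie in $[0,H]$ and $[q,0]$, so growth is polynomial and consensus follows.

If $k\in\mathcal U$, both integrands are eventually at most $-1$, so $z_1,z_2\to-\infty$. The function $\zeta=\max\{z_1,z_2\}+\xi+5$ therefore becomes negative. It satisfies $\dot\zeta\le\max\{z_1,z_2\}\le\zeta$ almost everywhere. Hence $\zeta\le-ce^t$ eventually, for some $c>0$, and consensus fails.

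*Step 5: computability.* The launch is the flow of a computable vector field that is $2$-Lipschitz in the state. If $\mathcal B$ contains a ball of radius $\rho$, its image contains the ball of radius $\rho e^{-2t_0}$ about the image of the centre. We can therefore compute from $k$ a rational box of states $y(t_0)$ to which Step 4 applies. Since (1) commutes with scaling and translation, we can compute a rational box $\mathcal B_k\subseteq[0,1]^n$ whose differences $x_i-x_o$, after a common positive scaling, lie in that box. This proves assertions 1 and 2. Taking the centres of the boxes gives undecidability for rational states.

Suppose $\pi(W_*)$ were computable. By Lemma 1, the volumes of disagreement in $\mathcal B_k$ and in $[0,1]^n\setminus\mathcal B_k$ can both be approximated from below. Their sum is $1-\pi(W_*)$, so the first could also be approximated from above. It equals either $0$ or the volume of $\mathcal B_k$. We could then decide $\mathcal U$, a contradiction. ∎

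**Remark 1.** The converse of the disagreement condition in [1] already fails with four nodes: a stubborn node $o$, the node $P_0$, and a latch with inputs $(P_0,P_0)$. Here $o$ is globally reachable through decisive links, yet Steps 1 and 2 of Theorem 6 give almost-sure disagreement.

## 4 Further Discussion

*Perturbed weights.* In a row of a ternary matrix, every set of nodes has weight at distance at least $1/6$ from $1/2$. Replacing the row by a probability vector at $\ell_1$-distance less than $1/3$ therefore leaves the weighted median unchanged. Theorems 6 and 8 thus hold on open sets of influence matrices, including matrices with all entries positive.

*Steering.* The pinning criterion of [1] is a finite test for steering a group from all initial states. In Theorem 6, the node $o$ can be read as a single individual held at a prescribed opinion. Whether that individual wins over the group with positive probability is undecidable.

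*Scope.* The networks are large, directed and purpose-built, and all individuals move at the same rate, as in (1). The results concern exact consensus, and the final disagreement may be extremely small. They do not obstruct approximating the limiting opinions to a given tolerance. We do not settle the case of undirected networks, or whether $\pi(W)>0$ is semi-decidable.

## 5 Conclusions

Almost-sure disagreement is decidable in the discrete-time weighted-median model. Allowing individuals to move gradually toward the median makes it undecidable, even on directed networks with at most three equally weighted neighbours per individual. On one such network, the consensus probability is noncomputable. An effective characterization of almost-sure disagreement must therefore restrict the class of networks.

## Appendix A. Proof of Lemma 2

Implied constants and constants $\kappa>0$ depend only on $K$. Negating all signals and exchanging the roles of $P$ and $Q$ exchanges high with low, $\wedge$ with $\vee$, $\mathsf E_\lambda$ with $\mathsf T_\lambda$, and the inputs $f,g$ of a timer. It suffices to prove one statement of each dual pair.

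By (2), a chain of $b$ nodes with first integrand $h$ has output

$$\int_0^t\frac{(t-s)^{b-1}}{(b-1)!}h(s)\,ds+O(1+t^{b-1}).\tag{A.1}$$

Thus $P_i\sim pt^i/i!$ and $Q_i\sim qt^i/i!$ uniformly, and $R^\pm=O(1+t^{64})$. With $\bar u=\operatorname{med}(p,q,u)$ and $t\ge1$,

$$t^{-m}\mathsf Au(t)=\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}\bar u(st)\,ds+O(1/t).\tag{A.2}$$

Hence there is $C_0$ such that $\mathsf Au\ge\kappa t^m$ whenever $\tau\ge C_0$ and $u$ is high on $[\tau-C_0,\tau]$. After enlarging $C_0$, this value exceeds $|R^\pm|$ and all $|P_i|,|Q_i|$ with $i\le64$.

(1) The integrand of a Boolean gate is $O(1+t^m)$. It is at least $\kappa t^m$ once the required inputs have been high for time $C_0$. If this holds on $[\tau-C_1,\tau]$ with $\tau\ge C_1$, the output is at least $t^{m+1}(\kappa-O(e^{-C_1}))$. This exceeds $p$ for large $C_1$. Induct on the depth of the formula.

(2) In the high case, put $\gamma=\min\{\tau,\beta\}$. The integrand equals $P_{b-1}$ on $[\gamma-1,\gamma]$ and is always at least $-O(1+t^{a-1})$. So the output is at least $\kappa e^{b\gamma}-O(e^{a\tau})$. On the stated interval $b\gamma-a\tau\ge C$, which suffices.

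In the low case, the integrand equals $Q_{a-1}$ on $[\alpha+C_0,\tau]$ and is $O(1+t^{b-1})$ before. The output is at most $O(e^{b\alpha})-\kappa e^{a\tau}$, and $a\tau-b\alpha\ge C$.

(3) The first integrand of $R^+$ is nonnegative and equals $p$ on $[\alpha-1,\alpha]$. By (A.1), $R^+\ge-O(1+t^{b-1})$ always, and $R^+\ge\kappa e^\alpha t^{b-1}$ for $t\ge e^{\alpha+1}$.

Put $\gamma=\min\{\tau,\beta'+C\}$. The first integrand of $R^-$ lies in $[q,0]$ and vanishes on $(\alpha'+C_0,\gamma]$. So $R^-\ge-O(e^{\alpha'}(1+t^{b-1}))$ up to time $\gamma$.

The integrand of the timer is always at least $\min\{R^+,R^-\}$. It is at least $R^+$ on $[\beta-1,\beta]\cup(\beta'+C_0,\tau]$. The output is therefore at least

$$\kappa e^{\alpha+b\beta}-O(e^{b\alpha})-O(e^{\alpha'+b\beta'}).$$

By (3) and $\beta\ge\alpha\ge C$, this exceeds $p$ when $C$ is large. ∎

## Appendix B. Proof of Lemma 4

In this appendix, intervals refer to ordinary time $t$ and primes refer to the solution $y'$. Thus $p'=p+\delta$, $q'=q+\delta$ and $\bar u'=\operatorname{med}(p',q',u')$.

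Say that a node $u$ has *margin* $\rho\ge1$ if $\bar u'(\theta t)\ge\bar u(t)+\delta$ for all large $t$ and all $\theta\in[1/\rho,\rho]$. Since $u'\ge u+\delta$, every node other than $o$ has margin $1$.

We find a fixed $\rho_0>1$ such that, if $u$ has margin $\rho$ and $z$ is $\mathsf E_4u$ or $\mathsf T_4u$, then

$$z(t)\le q\quad\text{or}\quad z'(\theta t)\ge p'\tag{B.1}$$

for all large $t$ and all $\theta\in[1/(\rho\rho_0),\rho\rho_0]$. Property (B.1) implies that $z$ has margin $\rho\rho_0$. Going repeatedly around the oscillator then gives (B.1) for $z=U$ with an arbitrarily wide range of $\theta$, which is the lemma.

Let $v=\mathsf Au$ and $\hat v(t)=t^{-m}v(t)$. By (A.2),

$$\hat v'(\theta t)\ge\hat v(t)+\delta/m!-o(1)$$

uniformly for $\theta\in[1/\rho,\rho]$. By (A.1), $\hat v$ and $\hat v'$ are Lipschitz functions of $\log t$ for $t\ge1$, with a constant independent of $u$ and $\rho$. Choose $\rho_0>1$ so that they vary by at most $\delta/(2\,m!)$ when $t$ changes by a factor of at most $\rho_0^2$. Put $\rho_1=\rho\rho_0^2$. For large $t$ and $\theta\in[1/\rho_1,\rho_1]$, we obtain

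$$\hat v'(\theta t)\ge\hat v(t)+\delta/(3\,m!).\tag{B.2}$$

Let $z=\mathsf E_4u$, so that $\dot z=\operatorname{med}(P_3,q,v)$. For a large fixed $t_1$, define

$$\mathcal H=\{t\ge t_1:v(t)>q\},\qquad \mathcal H'=\bigcup_{\theta\in[1/\rho_1,\rho_1]}\theta\mathcal H.$$

By (B.2), $\dot z'=P_3'$ on $\mathcal H'$. Let $I(t)$ and $I'(t)$ be the integrals of $(p+\delta/2)s^3/6$ over $\mathcal H\cap[0,t]$ and $\mathcal H'\cap[0,t]$, respectively. For large $s$ we have $P_3(s)-q\le(p+\delta/2)s^3/6\le P_3'(s)$. Therefore

$$z(t)\le qt+I(t)+O(1),\qquad z'(t)\ge q't+I'(t)-O(1).$$

Suppose $t$ is large and $z(t)>q$, so that $I(t)\ge|q|t-O(1)$. For $\theta$ in the range of (B.1), there are three cases.

- If $\theta\ge1$, then $\theta\mathcal H\subseteq\mathcal H'$ gives $I'(\theta t)\ge\theta^4I(t)\ge\theta I(t)$.
- If $\theta<1$ and $\mathcal H$ misses $[\theta t,t]$, then $I'(\theta t)\ge I(t)\ge\theta I(t)$.
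- If $\theta<1$ and $\mathcal H$ meets $[\theta t,t]$, then $\mathcal H'\supseteq[\theta t/\rho_0,\theta t]$. So $I'(\theta t)\ge ct^4$ for a fixed $c>0$.

In every case $I'(\theta t)\ge|q|\theta t-O(1)$. Hence $z'(\theta t)\ge\delta\theta t-O(1)\ge p'$, which proves (B.1).

For $\mathsf T_4$, apply the same argument to the ordered pair $(-y',-y)$, with $P$ and $Q$ exchanged. Both the margin property and (B.1) are invariant under this operation. ∎

## Appendix C. Proof of Proposition 5

We treat one cycle and omit $\nu$. Put $e_2=2e_1$, $e_3=4e_1$ and $d_j=e_{j+1}-e_j$. Note that $e_0\ge11e_1/12$.

### C.1 A machine acting on durations

Consider a finite program with control states $\ell$, each having a divisor $b(\ell)\in\{8,64\}$. At step $j\ge3$, in state $\ell_j$, it defines $e_{j+1}$ by

$$d_j=d_{j-3}/b(\ell_j).$$

It then moves to the successor $\ell_j^<$ if $d_j<d_{j-2}$, and to $\ell_j^>$ if $d_j>d_{j-2}$. Either successor may instead be an instruction to halt. Since $\sum_{j\ge3}d_j\le(d_0+d_1+d_2)/7$, all events satisfy $e_j<4.5e_1$.

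Such a program can simulate $\mathcal M$. Group the steps into rounds of three. Before each round, the last three durations have the form

$$\vartheta\,8^{-k_0}e_1,\qquad 8^{-k_1}e_1,\qquad 2\cdot8^{-k_2}e_1,$$

where $\vartheta\in[1/3,2/3]$ is fixed and initially $(k_0,k_1,k_2)=(k,0,0)$. Ties never occur, and the comparisons do not depend on $\vartheta$. Use the counters

$$c_1=k_0-k_1+2,\qquad c_2=k_1-k_2+2.$$

Adding $(2,1,1)$ or $(1,2,2)$ to the exponents increments or decrements $c_1$. Adding $(2,2,1)$ or $(1,1,2)$ does the same for $c_2$. A round adding $(1,1,1)$ changes neither counter. In that round, the first comparison gives $>$ exactly when $c_1=0$, and the second gives $>$ exactly when $c_2=0$.

Four initial rounds change the counters from $(k+2,2)$ to $(k,0)$. After that, the program follows $\mathcal M$.

Include $j\bmod6$ in the control state and call it the *phase*. We may assume that no transition enters $\ell_3$ and that some transition enters every other control state. Add three *input states* $\ell_0,\ell_1,\ell_2$, of phases $0,1,2$.

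### C.2 The circuit

The node $X_\ell$ will pulse at the events $e_j$ with $\ell_j=\ell$, and $V_\ell$ will be high during the corresponding steps. Set

$$B=\mathsf E_6S_0,\quad X_{\ell_0}=S_0,\quad X_{\ell_1}=S_1,\quad X_{\ell_2}=\mathsf D_2S_1,\quad X_{\ell_3}=\mathsf D_4S_1,$$

and $V_{\ell_j}=\mathsf E_2X_{\ell_j}$ for $j\le2$. With indices modulo $6$ and input states included, set

$$F_j=\bigvee_{\operatorname{phase}(\ell)=j}X_\ell,\qquad G_j=B\wedge\bigvee_{\operatorname{phase}(\ell)\in\{j,\dots,j+3\}}V_\ell.$$

For each control state $\ell$ of phase $j$ and divisor $b$, set

$$V_\ell=\Gamma_b(F_{j-2},G_{j-3};X_\ell),\qquad Z_\ell=\Gamma_b(F_{j-3},G_{j-2};V_\ell),$$

$$\Theta_\ell^<=\Gamma_1(F_{j-1},G_{j-2};X_\ell),\qquad \Theta_\ell^>=\Gamma_1(F_{j-2},G_{j-1};V_\ell).$$

During step $j$, the first two nodes express "before $e_{j+1}$" and "after $e_{j+1}$". The last two express "before $e_j+d_{j-2}$" and "after $e_j+d_{j-2}$".

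For control states $\ell\ne\ell_3$, set

$$X_\ell=B\wedge\bigvee_{(h,*):\,h^*=\ell}(V_h\wedge Z_h\wedge\Theta_h^*),\tag{C.1}$$

where $h$ ranges over control states and $*\in\{<,>\}$. Finally, set

$$Y=B\wedge\bigvee_{j\bmod6}(F_j\wedge F_{j+1}),\qquad H=\mathsf E_{25}Y.$$

### C.3 The non-halting case

Let $J$ be the first index with $d_J\le3L/2$. Then $J\ge3$, and $d_j>L/64$ for all $j\le J$. Since $L<d_0\le e_1/12$, all times considered below precede $5e_1$. The node $B$ is high on $[e_0-L+C,5e_1]$.

We prove by induction, for $j\le J+1$, that

$$X_{\ell_j}\text{ is high on }\langle e_j\rangle,\qquad V_{\ell_i}\text{ is high on }[e_i-L+C,\ e_{i+1}+L]\quad(i<j).\tag{C.2}$$

For $j\le3$, this follows from Lemmas 2 and 3.

Assume it holds up to $j$, where $3\le j\le J$, and put $\ell=\ell_j$. Call $\tau\in[e_j-L+C,\ e_{j+1}+L]$ *admissible* if $\tau\le e_j+L$ or $V_\ell$ is high on $[e_j,\tau]$. For admissible $\tau$ and $j-3\le i\le j-1$, Lemma 2(1) shows that $F_i$ is high on $[e_i,e_i+L/4]$. Since consecutive windows in (C.2) overlap by more than $C$, it also shows that $G_i$ is high on $[e_i-L/4,\tau]$.

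For a timer of state $\ell$ with inputs $F_i,G_{i'}$, apply Lemma 2(3) with

$$\alpha=e_i+L/4,\qquad \alpha'=e_{i'}-L/4.$$

Here $\alpha<e_j-5L/4$, so $\alpha\le\beta-C$ in all the applications below.

For $V_\ell$, take $\beta=\min\{\tau,e_j+L\}$ and $\beta'=\tau$. The left side of (3) is at least

$$d_{j-3}+L/2-bd_j=L/2.$$

So $V_\ell>p$ at every admissible time. By continuity and this strict inequality, every time in the range is admissible. This proves the assertion on $V_\ell$.

Now let $\tau\in[e_{j+1}-L-C,\ e_{j+1}+L]$. For $Z_\ell$, take $\beta=\tau$ and $\beta'=e_j-L+C$. Then $\beta-\beta'\ge d_j-2C\ge C$, and the left side of (3) is at least $L/2-128C$. So $Z_\ell$ is high.

For $\Theta_\ell^<$, use the same $\beta,\beta'$ as for $V_\ell$. For $\Theta_\ell^>$, use those of $Z_\ell$. The resulting lower bounds in (3) are

$$d_{j-2}-d_j+L/2\qquad\text{and}\qquad d_j-d_{j-2}+L/2-2C.$$

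The test for the true outcome is therefore high. By (C.1), $X_{\ell_{j+1}}$ is high on $\langle e_{j+1}\rangle$. This completes the induction.

Since $d_J\le3L/2$, both $X_{\ell_J}$ and $X_{\ell_{J+1}}$ are high on $[e_J+L/2,e_J+L]$. Hence $Y$ is high on $[e_J+L-C,e_J+L]$, and $H$ is high on $[5e_1,100e_1]$. These intervals overlap for consecutive cycles, which proves statement 1.

### C.4 The halting case

Let the last step be $J-1$. Choose $\eta\in(0,1/10)$, depending only on $\mathcal M$ and $k$, such that

$$d_j\ge\eta e_1\quad(j<J),\qquad |d_j-d_{j-2}|\ge\eta e_1\quad(3\le j<J).$$

This is possible because the run is finite and has no ties for $\vartheta\in[1/3,2/3]$. Put

$$\epsilon=10^{-J-1}\eta,\qquad \omega_j=10^j\epsilon e_1,\qquad I_j=[e_j-\omega_j,e_j+\omega_j].$$

Then $\omega_j\le\eta e_1/100$ for $j<J$. Consider a cycle so late that the hypothesis on $S_0,S_1$ applies to it and to the two preceding cycles, and that $\omega_0\ge100C$. Unions over visits $\ell_j=\ell$ refer to $j<J$.

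Lemmas 2 and 3 give the following on $[e_1/2,7e_1]$.

- For $j\le3$, $X_{\ell_j}$ is low outside $I_j$.
- For $j=1,2$, $V_{\ell_j}$ is low outside $[e_j-\omega_j,e_{j+1}+4\omega_j]$.
- $V_{\ell_0}$ is low outside $[e_0-\omega_0,e_2]$.

Also, $B$ is low on $[0.45e_1,e_0-\omega_0]$. Hence all $X_\ell$ and $G_j$ are low on $[e_1/2,e_0-\omega_0]$, whatever happened in earlier cycles.

We show that

$$X_\ell\text{ is low on }[e_1/2,\tau^*]\setminus\bigcup_{\ell_j=\ell}I_j\quad\text{for every }\ell\tag{C.3}$$

holds with $\tau^*=7e_1$. It holds with $\tau^*=0.9e_1$. Assume it for some $\tau^*\in[0.9e_1,7e_1]$. The deductions below concern times in $[0.8e_1,\tau^*]$.

By (C.3), each $F_i$ is low outside the intervals $[e_j-\omega_j,e_j+\omega_j+C]$ with $j\equiv i\pmod6$. We claim that:

- **(a)** for each control state $\ell$, $V_\ell$ is low outside $\bigcup_{\ell_j=\ell}[e_j-\omega_j,e_{j+1}+4\omega_j]$;
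- **(b)** $G_j$ is low on $[e_j-2\omega_j,e_j-\omega_j]$ for each $j<J$.

Before the first visit to $\ell$, statement (a) follows from the low version of Lemma 2(3) with

$$(\alpha,\beta,\alpha',\beta')=(0.6e_1,\ \tau,\ e_1/2+C,\ e_1/2).$$

Next argue by induction on $j$. The steps contributing to $G_j$ have index at least $j$ or at most $j-3$. Windows of the first kind start no earlier than $e_j-\omega_j$. By induction, windows of the second kind end by $e_{j-1}$. This gives (b) for $j$.

For $j\ge3$, from $e_{j+1}+4\omega_j$ until the next visit to $\ell_j$, use

$$(\alpha,\beta,\alpha',\beta')=(e_{j-3}-\omega_{j-3},\ \tau,\ e_{j-2}+\omega_j,\ e_j+\omega_j).$$

The hypotheses of Lemma 2(3) hold by (b) and (C.3), and the left side of (3) is at least $\omega_j$. This gives (a) after that visit and completes the induction.

Now fix $3\le j<J$ and $\tau\in[e_j-2\omega_j,e_{j+1}+6\omega_j]$. Using (a), (b) and (C.3), the same lemma gives the following. In each row, the left side of (3) is at least $\omega_j$.

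| Node | Low when | $(\alpha,\beta,\alpha',\beta')$ |
|---|---|---|
| $Z_{\ell_j}$ | $\tau\le e_{j+1}-5\omega_j$ | $(e_{j-2}-\omega_{j-2},\ e_j-2\omega_j,\ e_{j-3}+\omega_j,\ \tau)$ |
| $\Theta^>_{\ell_j}$ | $\tau\le e_j+d_{j-2}-5\omega_j$ | $(e_{j-1}-\omega_{j-1},\ e_j-2\omega_j,\ e_{j-2}+\omega_j,\ \tau)$ |
| $\Theta^<_{\ell_j}$ | $\tau\ge e_j+d_{j-2}+4\omega_j$ | $(e_{j-2}-\omega_{j-2},\ \tau,\ e_{j-1}+\omega_j,\ e_j+\omega_j)$ |

Since $|d_j-d_{j-2}|\ge100\omega_j$, the test for the false outcome is low within distance $6\omega_j$ of $e_{j+1}$.

It follows that each term $V_h\wedge Z_h\wedge\Theta_h^*$ of (C.1) has a factor that is low on $[\tau^*-C,\tau^*]$, unless some step $j$ takes that transition and $|\tau^*-e_{j+1}|<5\omega_j$. In the exceptional case, $\tau^*$ is interior to $I_{j+1}$.

Thus, for each node defined by (C.1), either $X_\ell<q$ at $\tau^*$, or $\tau^*$ is interior to one of its permitted intervals. By continuity, (C.3) extends beyond $\tau^*$ if $\tau^*<7e_1$. It is also preserved under increasing limits of $\tau^*$. So it holds up to $7e_1$.

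An interval of length $C$ meets at most one $I_j$ with $j<J$. By (C.3) and Lemma 2(1), $Y$ is therefore low on $[0.9e_1,7e_1]$. From $7e_1^\nu$ to $0.9e_1^{\nu+1}$, it is low because $B$ is. Hence $Y$, and then $H$, is eventually low. ∎
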